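\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vf}{{\bm f}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vh}{{\bm h}}

\begin{document}
\title{The Open Set Domain Adaptation Bound:\\ A Short Proof by Centering the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Open set domain adaptation asks for a classifier on an unlabeled target domain in which some classes have no labeled examples. Fang, Lu, Liu, Xuan and Zhang bounded the target risk by the source risk, a distribution discrepancy, a joint error and an open set difference. Their proof splits the target risk into a known part and an unknown part and establishes an inequality for each. We prove the same theorem, with the same hypotheses and constants, without either inequality. Once the loss at the label ``unknown'' is subtracted from the loss, the unknown classes contribute nothing, and one substitution in the label finishes the proof. The argument bounds the target risk from below as well as from above. An example on two points shows that its constants are optimal.
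\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} classifier is often trained on one distribution and used on another. Domain adaptation theory measures what this change can cost. If the source and target domains have the same classes, the cost is at most a discrepancy between their feature distributions plus the error of the best joint hypothesis \cite{bendavid,mansour}.

In \emph{unsupervised open set domain adaptation} (UOSDA) \cite{busto,saito}, the target domain also has classes that the source lacks, and the classifier must report these as unknown. The first learning bound for this setting is the main theorem of Fang et al.\ \cite[Theorem~1]{fang}. Its new term, the \emph{open set difference}, compares the losses that the classifier would incur in the two domains if every sample were labeled unknown.

The proof in \cite{fang} treats two difficulties in turn. The risk on the known classes is transferred from the source by a closed set bound. The risk on the unknown classes is bounded through the open set difference. A decomposition of the target risk then joins the two estimates.

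We observe that the theorem does not require either risk to be estimated. An unknown target sample adds the same amount to both sides of the bound, so it can be cancelled before any inequality is used. What remains is the difference between two expectations of a single function, which we call the \emph{centered loss}. This function is $1$-Lipschitz in the label, and that is enough to compare the two expectations. The paper makes three contributions.

$\bullet$ We prove the bound of \cite{fang} from the definitions in a few lines, with no auxiliary lemma. Neither the distribution of the unknown classes nor the risk on them appears in the proof.

$\bullet$ The same lines give a two-sided bound. The centered loss also yields the finite sample corollary of \cite{fang} with smaller constants.

$\bullet$ We show that the coefficients of the discrepancy and of the joint error cannot be reduced.

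Section~II describes earlier work and the ideas taken from it. Section~III fixes the notation, and Section~IV contains the proof. Section~V compares it with the original and gives the examples. Section~VI concludes.

\section{Related Work}
Three lines of research bear on our argument.

\textbf{Closed Set Domain Adaptation.} Ben-David et al.\ \cite{bendavid} related source and target risks by passing, with the triangle inequality, through a hypothesis that is good on both domains. Mansour et al.\ \cite{mansour} introduced the discrepancy distance for general losses. Our substitution step is the device of \cite{bendavid}, applied to a difference of two losses.

\textbf{Positive-Unlabeled Learning and Augmented Classes.} The centered loss is not new. Du Plessis et al.\ \cite{duplessis} used the difference between the losses at two labels to learn from positive and unlabeled data. Zhang et al.\ \cite{eulac} obtained a multi-class version for one-versus-rest losses, and Shu et al.\ \cite[Theorem~1]{shu} extended it to arbitrary losses. These works construct unbiased risk estimators when the known classes keep their distributions. Our identity (\ref{identity}) is the same rewriting of the risk, applied within the target domain. What we add is that the centered loss can be carried between domains in one piece, and that doing so proves the whole open set bound.

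\textbf{Open Set Domain Adaptation.} The closest work is \cite{fang}, to which the upper bound in Theorem~\ref{main} is due. Later papers vary its ingredients. Zhong et al.\ \cite{zhong} truncate the open set difference from below in order to train deep networks. Zhang et al.\ \cite{joint} combine positive-unlabeled learning with a joint error bound. Pham et al.\ \cite{pham} treat heterogeneous features using Jensen--Shannon divergences, and Li et al.\ \cite{li} treat universal domain adaptation using the $\chi^2$ divergence. We know of no earlier proof of the bound in \cite{fang} that is simpler than the original.

\section{Preliminaries}
We work in the setting of \cite{fang} and shorten some of its notation. All functions are assumed measurable.

\subsection{Definitions and Problem Setting}
Let $\cX$ be a feature space and let $\vy_1,\dots,\vy_{C+1}$ be the one-hot vectors of $\mathbb{R}^{C+1}$. The known labels form the set $\cY^s=\{\vy_1,\dots,\vy_C\}$. The label $\vy_{C+1}$ stands for all unknown classes, and $\cY^t=\cY^s\cup\{\vy_{C+1}\}$.

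\begin{definition}[Domains]
The source domain is a distribution $P_{X^sY^s}$ on $\cX\times\cY^s$. The target domain is a distribution $P_{X^tY^t}$ on $\cX\times\cY^t$ with $\pi:=P(Y^t=\vy_{C+1})<1$.
\end{definition}

\begin{problem}[UOSDA]
From labeled source samples and unlabeled target samples, learn to predict $Y^t$ from $X^t$.
\end{problem}

\subsection{Concepts and Notations}
\subsubsection{Distributions}
We write $\E_s$ and $\E_t$ for expectations over a pair $(\vx,\vy)$ from the source and the target, and
\[
\E_*[\,\cdot\,]:=\E_t[\,\cdot\mid \vy\in\cY^s].
\]
The distribution of $\vx$ is $P_{X^s}$ under $\E_s$ and $P_{X^t|\cY^s}$ under $\E_*$. The expression $(\E_*-\E_s)F$ means $\E_*F-\E_sF$.

\subsubsection{Risks}
A hypothesis space $\cH$ is a set of functions $\cX\to\mathbb{R}^{C+1}$. A loss is a function $\ell:\mathbb{R}^{C+1}\times\mathbb{R}^{C+1}\to[0,\infty)$. The source risk, the target risk and the target risk on the known classes are
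\begin{gather*}
R^s(\vh)=\E_s\,\ell(\vh(\vx),\vy),\qquad R^t(\vh)=\E_t\,\ell(\vh(\vx),\vy),\\
R^t_*(\vh)=\E_*\,\ell(\vh(\vx),\vy).
\end{gather*}
Labeling every sample as unknown gives the risks
\[
R^s_u(\vh)=\E_s\,\ell(\vh(\vx),\vy_{C+1}),\quad
R^t_u(\vh)=\E_t\,\ell(\vh(\vx),\vy_{C+1}).
\]
The joint error is
\[
\Lambda=\inf_{\vf\in\cH}\big(R^s(\vf)+R^t_*(\vf)\big).
\]
A hat marks the empirical version of a quantity.

\subsubsection{Discrepancy Distance}
The shift in the features of the known classes is measured as follows.

\begin{definition}[Discrepancy Distance \cite{mansour}]\label{disc}
The discrepancy distance $d^\ell_\cH(P_{X^t|\cY^s},P_{X^s})$ is
\[
D:=\sup_{\vh,\vh'\in\cH}\big|(\E_*-\E_s)\,\ell(\vh(\vx),\vh'(\vx))\big|.
\]
\end{definition}

\section{Proposed Proof}
\subsection{Main Theoretical Result}
One more quantity is needed to state the theorem.

\begin{definition}[Open Set Difference \cite{fang}]
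For $\vh\in\cH$,
\[
\Delta_o=\frac{R^t_u(\vh)}{1-\pi}-R^s_u(\vh).
\]
\end{definition}

\begin{theorem}\label{main}
Suppose that $\ell$ is symmetric and satisfies the triangle inequality, and that $\cH$ contains the constant function $\vg\equiv\vy_{C+1}$. Then every $\vh\in\cH$ satisfies
\begin{equation}\label{upper}
\frac{R^t(\vh)}{1-\pi}\le R^s(\vh)+2D+\Lambda+\Delta_o.
\end{equation}
If the risks of $\vh$ are finite, then in fact
\begin{equation}\label{twosided}
\left|\frac{R^t(\vh)}{1-\pi}-R^s(\vh)-\Delta_o\right|\le 2D+\Lambda.
\end{equation}
\end{theorem}

\begin{proof}
We prove (\ref{twosided}); infinite risks are a trivial case, recorded in Remark~\ref{finite}. Define the centered loss
\[
L(\vx,\vy)=\ell(\vh(\vx),\vy)-\ell(\vh(\vx),\vy_{C+1}).
\]
It vanishes when $\vy=\vy_{C+1}$, so
\begin{equation}\label{identity}
\frac{R^t(\vh)}{1-\pi}-R^s(\vh)-\Delta_o
=\frac{\E_tL}{1-\pi}-\E_sL=(\E_*-\E_s)L.
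\end{equation}
Take $\vf\in\cH$ and substitute $\vf(\vx)$ for the label $\vy$. By the triangle inequality and symmetry, this changes $L$ by at most $\ell(\vf(\vx),\vy)$. Hence, suppressing the argument $\vx$,
\begin{align*}
|(\E_*-\E_s)L|
&\le\big|(\E_*-\E_s)[\ell(\vh,\vf)-\ell(\vh,\vg)]\big|\\
&\qquad+R^t_*(\vf)+R^s(\vf)\\
&\le 2D+R^t_*(\vf)+R^s(\vf),
\end{align*}
by Definition~\ref{disc}. Now take the infimum over $\vf$.
\end{proof}

\begin{remark}\label{finite}
The loss need not be bounded. Since $|L|\le\max_c\ell(\vy_c,\vy_{C+1})$ on $\cX\times\cY^t$, the risks $R^s(\vh)$ and $R^s_u(\vh)$ are finite or infinite together, and so are $R^t(\vh)$ and $R^t_u(\vh)$. The first pair must be finite for the right side of (\ref{upper}) to be defined. If the second pair is infinite, then $\Delta_o=+\infty$ and (\ref{upper}) holds. In the proof, only those $\vf$ with $R^s(\vf)+R^t_*(\vf)<\infty$ matter. For them every expectation is finite, because $\ell(\vh,\vf)\le\ell(\vh,\vy)+\ell(\vf,\vy)$.
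\end{remark}

\begin{remark}\label{approx}
If $\cH$ lacks the constant $\vy_{C+1}$, take any $\vg\in\cH$ and also substitute $\vg(\vx)$ for $\vy_{C+1}$. This changes $L$ by at most a further $\ell(\vg(\vx),\vy_{C+1})$. So the theorem holds for every $\cH$ once
\[
\inf_{\vg\in\cH}(\E_*+\E_s)\,\ell(\vg(\vx),\vy_{C+1})
\]
is added to $\Lambda$. The extra term is zero if a sequence in $\cH$ converges uniformly to $\vy_{C+1}$, as in \cite[Remark~1]{fang}, and $\ell(\mathbf{v},\vy_{C+1})\to0$ as $\mathbf{v}\to\vy_{C+1}$. Section~\ref{ablation} shows that some such condition on $\ell$ is needed.
\end{remark}

Inequality (\ref{upper}) is Theorem~1 of \cite{fang}. Inequality (\ref{twosided}) says that $R^s(\vh)+\Delta_o$ also approximates the normalized target risk, with an error bound that does not depend on $\vh$.

\subsection{Finite Sample Bound}
The two source terms in (\ref{upper}) add up to $\E_sL$, so they can be estimated together.

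\begin{corollary}
In Theorem~\ref{main}, suppose also that $\ell\le B$ and that $\cH$ is a class of functions $\cX\to\cY^t$ of Natarajan dimension $d$. Draw $n^s$ labeled source samples i.i.d.\ and $n^t$ unlabeled target samples i.i.d. For $\delta\in(0,1)$, put
\[
\varepsilon(n)=B\sqrt{\frac{8d\log n+16d\log(C+1)+2\log(2/\delta)}{n}}.
\]
With probability at least $1-2\delta$, every $\vh\in\cH$ satisfies
\begin{align*}
\frac{R^t(\vh)}{1-\pi}\le{}&\widehat R^s(\vh)+2D+\Lambda+\widehat\Delta_o\\
&+\sqrt2\,\varepsilon(n^s)+\frac{\sqrt2\,\varepsilon(n^t)}{1-\pi}.
\end{align*}
\end{corollary}

\begin{proof}
We use two textbook facts \cite[Chs.~26 and 29]{ssbd}. By Natarajan's lemma, $\cH$ has at most $N=n^d(C+1)^{2d}$ restrictions to any $n$ points. By the Rademacher bound and Massart's lemma, if a class of $[-B,B]$-valued functions has at most $N$ restrictions to any $n$ points, then with probability at least $1-\delta$ over $n$ i.i.d.\ samples every member $F$ satisfies
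\[
\E F-\widehat\E F\le B\sqrt{\frac{8\log N}{n}}+B\sqrt{\frac{2\log(2/\delta)}{n}}.
\]
For our $N$ the right side is at most $\sqrt2\,\varepsilon(n)$. Apply this, as $\vh$ ranges over $\cH$, to the centered losses on the source and to the functions $\ell(\vh(\cdot),\vy_{C+1})$ on the target. Insert both estimates in (\ref{upper}).
\end{proof}

This implies \cite[Corollary~1.1]{fang}, where the two factors $\sqrt2$ are $4$ and $2$, and the probability is $1-3\delta$.

\section{Examples and Evaluations}
We first set the proof beside the original, and then test the constants and the hypothesis of the theorem.

\subsection{Comparison with the Original Proof}
The proof in \cite{fang} introduces the conditional distribution of the unknown classes and the risk $R^t_{C+1}(\vh)$ under it. It then combines three separately proved statements:
\begin{gather*}
R^t(\vh)=\pi R^t_{C+1}(\vh)+(1-\pi)R^t_*(\vh),\\
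R^t_*(\vh)-R^s(\vh)\le D+\Lambda,\\
\frac{\pi}{1-\pi}R^t_{C+1}(\vh)\le D+\Delta_o.
\end{gather*}
The second is a closed set adaptation theorem. The third rests on a further decomposition, that of $R^t_u(\vh)$. Thus the unknown risk is extracted from each side of (\ref{upper}) and the two copies are matched afterwards.

Our proof uses none of the three statements. Both decompositions are replaced by the fact that $L(\vx,\vy_{C+1})=0$, and both inequalities by one substitution. The elementary tools are still the triangle inequality and the definition of $D$. The saving is the removal of the intermediate objects and results.

\subsection{Optimality of the Constants}
Take the zero-one loss, $C\ge2$, any $\pi\in[0,1)$ and $\cX=\{a,b\}$. Let $\cH=\{\vf,\vg,\vh\}$, where
\[
\vf\equiv\vy_1,\quad \vg\equiv\vy_{C+1},\quad \vh(a)=\vy_1,\quad \vh(b)=\vy_{C+1}.
\]
The source is concentrated at $(a,\vy_1)$. Choose $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. Conditioned on a known label, the target gives mass $\alpha$ to $(b,\vy_1)$, mass $\beta$ to $(a,\vy_2)$ and the rest to $(a,\vy_1)$. All unknown samples lie at $b$.

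The losses $\ell(\vh,\vf)$ and $\ell(\vh,\vg)$ are the indicators of $b$ and $a$, and $\ell(\vf,\vg)\equiv1$. Hence $D=\alpha$. The values of $R^s+R^t_*$ at $\vf,\vg,\vh$ are $\beta,2,\alpha+\beta$, so $\Lambda=\beta$. Finally,
\[
R^s(\vh)=0,\qquad \frac{R^t(\vh)}{1-\pi}=\alpha+\beta,\qquad \Delta_o=-\alpha.
\]
So (\ref{upper}) is an equality. Taking $\beta=0<\alpha$ shows that the coefficient $2$ of $D$ cannot be lowered. Taking $\alpha=0<\beta$ shows the same for the coefficient $1$ of $\Lambda$.

\subsection{Ablation of the Constant Hypothesis}\label{ablation}
Keep these domains, with $\alpha>0$, and shrink the hypothesis space to $\{\vh\}$. Now $D=0$ and $\Lambda=\alpha+\beta$, so (\ref{upper}) would read $\alpha+\beta\le\beta$. The assumption $\vg\in\cH$ therefore cannot simply be dropped. Adding the constant functions $(1-1/i)\vy_{C+1}$, $i\ge2$, changes neither $D$ nor $\Lambda$. So for a discontinuous loss, uniform approximation of $\vg$ is not enough either.

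\section{Conclusion and Future Work}
The open set bound of Fang et al.\ compares two expectations of the centered loss. Because this function is zero on the unknown classes and $1$-Lipschitz in the label, one substitution proves the bound in both directions, with optimal constants.

The cancellation in (\ref{identity}) uses the fact that every label missing from the source is merged into $\vy_{C+1}$. It would be interesting to find an equally direct argument for universal domain adaptation \cite{li}, where the source has private classes too.

\end{document}
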